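\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}

\title{On the limits of tuning the zero bias test of normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebner's zero bias test of univariate normality depends on a weight function. We ask how much asymptotic power against a symmetric contiguous alternative can be gained by a nonrandom weight that may depend on the alternative and on the sample size $n$. The answer is governed by the effective degrees of freedom $\nu$ of the weight, and it jumps when $\nu$ passes $n^2$. If $\nu=o(n^2)$, no weight does better, at any level, than a chi-square test with two degrees of freedom. This bound is best possible over symmetric alternatives, and against Student alternatives all such weights stay strictly below the Jarque--Bera test. If $\nu/n^2$ may tend to infinity, however slowly, there are smooth positive weights for which the statistic is asymptotically linear and the test attains the one-sided Neyman--Pearson envelope. These tests remain consistent against alternatives with finite variance and square integrable density. We also show that $\nu=o(n^2)$ is the exact range in which the weighted chi-square approximation holds uniformly in the weight.
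\end{abstract}

\section{Introduction}\label{sec:intro}
Many tests of normality measure the violation of a characterizing identity in a weighted $L^2$-norm, and their power depends strongly on the weight. To fix notation, consider independent and identically distributed (iid.) real observations $X_1,\ldots,X_n$ and the hypothesis $H_0$ that their law is normal with unspecified mean and variance. Write $Y_j=(X_j-\overline X_n)/S_n$ for the scaled residuals, where $S_n^2=n^{-1}\sum_j(X_j-\overline X_n)^2$, and put $\varphi_n(t)=n^{-1}\sum_j e^{itY_j}$. The standard normal law is the only standardized fixed point of the zero bias transform, see \cite{GR}. For characteristic functions this means $\varphi'(t)=-t\varphi(t)$, which led Ebner \cite{E} to reject $H_0$ for large values of
\[
Z_n(w)=n\int_{\R}|\varphi_n'(t)+t\varphi_n(t)|^2\,w(t)\dd t .
\]
We admit all weights in the class $\WW$ of bounded, even, measurable functions $w\ge0$ with $0<\int(1+t^2)w(t)\dd t<\infty$. For fixed $w$, the limit laws of $Z_n(w)$ under $H_0$ and under contiguous alternatives are derived in \cite{E}. Under $H_0$ the limit is $\int W^2w\dd t$, where $W$ is a centred Gaussian process with covariance kernel
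\begin{equation}\label{eq:K}
K(s,t)=e^{-(s^2+t^2)/2}F(st),\qquad F(u)=(1+u)e^u-1-2u .
\end{equation}
For $w(t)=e^{-at^2}$, the rescaled statistic tends to squared sample skewness as $a\to\infty$, and simulations in \cite{E} suggest $a=0.25$ against symmetric alternatives. We ask how far the power against symmetric alternatives can be raised by any choice of $w$, including choices that depend on $n$.

The choice of the weight has mostly been studied for the related BHEP test of \cite{EP,HW}, and within parametric families: see \cite{H} for extreme values of the tuning parameter, \cite{T} for its selection, and \cite{EH,MMO} for local approximate Bahadur efficiencies. Eigenvalues connected with \eqref{eq:K} are approximated for Gaussian weights in \cite{EJM}. The BHEP spectrum was recently determined in \cite{EEHOR,GPT}, and \cite{GPT} shows that in one dimension its eigenfunctions alternate in parity. These spectral results concern a fixed Gaussian weight. By \cite{J}, each single test has high local power in finitely many directions only, but this leaves open whether a family of tests can be tuned to one prescribed direction. We know of no earlier answer for $Z_n$.

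To state ours, let $f$ and $\Phi$ be the standard normal density and distribution function. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f)$, and let $\HH$ be the closed span of the Hermite polynomials $\He_r$, $r\ge3$. We consider samples of size $n$ from densities $f_n$ satisfying
\begin{equation}\label{eq:dqm}
\int_\R\Big(\sqrt n\big(\sqrt{f_n}-\sqrt f\big)-\tfrac12c\sqrt f\Big)^2\dd x\to0
\end{equation}
for a centred $c\in L^2(f)$. Denote by $h$ the projection of $c$ onto $\HH$, and put $\delta=\|h\|$. If the $f_n$ are symmetric about zero, then $h$ is even. Condition \eqref{eq:dqm} covers the contiguous alternatives of \cite{E}. It also covers Student's distribution with $\sqrt n/\theta$ degrees of freedom, for which $c(x)=\theta(x^4-2x^2-1)/4$ and $h=\theta\He_4/4$.

Let $\Pi_n(w)$ be the probability under $f_n$ that $Z_n(w)$ exceeds its exact $(1-\alpha)$-quantile under $H_0$. The first two cumulants of the limit null distribution define the \emph{effective degrees of freedom}
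\[
\nu(w)=\frac{2\kappa_1^2}{\kappa_2},\qquad \kappa_1=\int K(t,t)w(t)\dd t,\qquad \kappa_2=2\iint K^2(s,t)w(s)w(t)\dd s\dd t .
\]
Our two benchmarks are
\[
\pi_2(\alpha,\delta)=\PP\big(\chi_2^2(\delta^2)>2\log(1/\alpha)\big),\qquad \pi^*(\alpha,\delta)=\Phi\big(\delta-\Phi^{-1}(1-\alpha)\big),
\]
where $\chi_2^2(\delta^2)$ is noncentral chi-square. If $h$ is a multiple of $\He_4$, then $\pi_2$ is the limiting power of the Jarque--Bera test \cite{JB}. The function $\pi^*$ is the Neyman--Pearson envelope for tests based on the scaled residuals.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$, and assume \eqref{eq:dqm} with an even $h\ne0$. For a sequence $\nu_n\to\infty$ put $\Pi_n^*=\sup\{\Pi_n(w):w\in\WW,\ \nu(w)\le\nu_n\}$.
\begin{enumerate}
\item[(a)] If $\nu_n/n^2\to0$, then
\[
\lim_{n\to\infty}\Pi_n^*=\sup_{w\in\WW}\lim_{n\to\infty}\Pi_n(w)\le\pi_2(\alpha,\delta).
\]
No smaller bound in terms of $\alpha$ and $\delta$ holds for all even $h$. If $h$ is a multiple of $\He_4$, the inequality is strict.
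\item[(b)] If $\nu_n/n^2\to\infty$, then $\lim_{n\to\infty}\Pi_n^*=\pi^*(\alpha,\delta)$.
\end{enumerate}
\end{theorem}

For $\alpha=0.05$ and $\delta=2$, the best power thus jumps from less than $0.42$ to about $0.64$. Part (a) applies to $e^{-a_nt^2}$ whenever $n^4a_n\to\infty$. Its cause is that the direction preferred by the test is an odd function, whatever the weight.

Part (b) shows that the quadratic statistic $Z_n$ can imitate a one-sided linear test, for instance the upper-tail kurtosis test. The closest precedent we know is Henze's observation \cite{H} that the BHEP statistic reduces to one particular sum over the residuals when the bandwidth tends to zero at fixed $n$. For $Z_n$ the corresponding limit is a constant, see \cite{E}. We use this fact to hide parts of the statistic between the data points, and so obtain every even function in $\HH$. The scale $n^{-2}$ is that of the smallest interpoint distance, at which $U$-statistics have Poisson-type limits, see \cite{JJ}.

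Sections \ref{sec:null} and \ref{sec:cont} make the limit theory of \cite{E} under $H_0$ and under contiguous alternatives uniform in the weight. Section \ref{sec:bound} proves part (a) and finds the exact loss against Student alternatives at small levels. Section \ref{sec:constr} contains the construction for part (b), and Section \ref{sec:conc} lists open questions. Two technical lemmas are proved in the Appendix.

\section{Asymptotic null distribution}\label{sec:null}
Unless stated otherwise, $X,X',X_1,X_2,\ldots$ are iid.\ $N(0,1)$, and $C$ denotes constants that depend neither on $n$ nor on $w$. Following \cite{E}, put
\begin{equation}\label{eq:eta}
\eta_t(x)=\xi_t(x)+e^{-t^2/2}\big(t(x^2-1)-x\big),\qquad \xi_t(x)=(t+x)\cos(tx)+(t-x)\sin(tx).
\end{equation}
For real $x$ we have $\xi_t(x)=\mathrm{Re}\{(1-i)(t+ix)e^{itx}\}$. Applying $\partial_t+t$ to $e^{itx}=e^{-t^2/2}\sum_r(it)^r\He_r(x)/r!$ gives
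\begin{equation}\label{eq:herm}
\eta_t=e^{-t^2/2}\sum_{r\ge3}\omega_r\frac{t^{r-1}}{(r-1)!}\He_r,\qquad \omega_r=\mathrm{Re}\{(1-i)i^r\}\in\{-1,1\}.
\end{equation}
Hence $\eta_t\in\HH$ and $\langle\eta_s,\eta_t\rangle=K(s,t)$. The real part of $\varphi_n'(t)+t\varphi_n(t)$ is odd in $t$, and its imaginary part is even. Since also $\sum_jY_j=\sum_j(Y_j^2-1)=0$, we have the exact identity
\begin{equation}\label{eq:V}
Z_n(w)=\frac1n\sum_{j,l=1}^nH(Y_j,Y_l),\qquad H(x,y)=\int\eta_t(x)\eta_t(y)w(t)\dd t .
\end{equation}

Define $\Gamma:\HH\to L^2(w)$ by $\Gamma g(t)=\langle g,\eta_t\rangle$, and let $A=\Gamma^*\Gamma$. Then $\KK=\Gamma\Gamma^*$ is the integral operator with kernel $K$; the same factorization is used for the BHEP test in \cite{EEHOR}. Let $(u_j)$ be an orthonormal basis of $\HH$ with $Au_j=\lambda_ju_j$, where $\lambda_1$ is the largest eigenvalue. Thus $\kappa_1=\sum_j\lambda_j$, $\kappa_2=2\sum_j\lambda_j^2$ and $\nu(w)\ge1$. Let $N$ be a centred Gaussian process on $L^2(f)$ with $\E N(g)N(g')=\langle g,g'\rangle$. For $h\in\HH$ put
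\[
Q_w(h)=\int\big(N(\eta_t)+\langle h,\eta_t\rangle\big)^2w(t)\dd t=\sum_j\lambda_j\big(N(u_j)+\langle h,u_j\rangle\big)^2 .
\]
Multiplying $w$ by a positive constant changes neither the test nor $\nu(w)$. We call $w$ \emph{normalized} if $\sum_j\lambda_j^2=\E H^2(X,X')=1$.

\begin{lemma}\label{lem:kernel}
For every normalized $w\in\WW$ the following statements hold.
\begin{enumerate}
\item[(a)] $\E\big(\E[H^2(X,X')\mid X]\big)^2\le C$ and $\E H^4(X,X')\le C\nu(w)$.
\item[(b)] $H(x,x)=a+bx^2+r(x)$ with constants $a,b$ and $\|r\|\le C$.
\end{enumerate}
Moreover, the weight $w(t)=e^{-at^2}$, $a>0$, satisfies $\nu(w)\le C(1+a^{-1/2})$.
\end{lemma}

The weights may live on arbitrarily high frequencies, so a Taylor expansion of $H$ in $(\overline X_n,S_n)$ is of no use. Instead we compare the law of a fraction of the residuals with that of an iid.\ sample, a classical device for conditional limit theorems, see \cite{Ho}. Write
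\[
T_n(g)=\frac1{\sqrt n}\sum_{j=1}^ng(Y_j),\qquad e_r=\frac{\He_r}{\sqrt{r!}} .
\]

\begin{lemma}\label{lem:res}
Let $n\ge12$ and $m\le n-4$. Under $H_0$ the following statements hold.
\begin{enumerate}
\item[(a)] The law of $(Y_1,\ldots,Y_m)$ has a density $L_{n,m}\le Cn/(n-m)$ with respect to the law of $(X_1,\ldots,X_m)$.
\item[(b)] If $m/n\to1-\eps\in(0,1)$ and $B_r=n^{-1/2}\sum_{j\le m}e_r(X_j)$, then
\[
\E\Big|L_{n,m}(X_1,\ldots,X_m)-\frac1\eps\exp\Big(-\frac{B_1^2+B_2^2}{2\eps}\Big)\Big|\to0 .
\]
\item[(c)] Let $g\in L^2(f)$ be centred, and let $V$ be symmetric and square integrable with $\E V(x,X)=0$ for almost all $x$. For each set $I$ of indices and each set $J$ of pairs $j<l$,
\[
\E\Big(\sum_{j\in I}g(Y_j)\Big)^2\le C|I|\,\|g\|^2,\qquad
\E\Big(\sum_{(j,l)\in J}V(Y_j,Y_l)\Big)^2\le C|J|\,\E V^2(X,X').
\]
\end{enumerate}
\end{lemma}

The first step of the next proof is Lindeberg's replacement method, which is applied to $U$-statistics of iid.\ data with varying kernels in \cite{CH,HLDG}. We include it since we need the precise dependence on $\nu$.

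\begin{theorem}\label{thm:null}
Let $w_n\in\WW$ be normalized with $\nu(w_n)=o(n^2)$. Put $Z_n^\circ=Z_n(w_n)-\kappa_1(w_n)$ and $Q_n^\circ=Q_{w_n}(0)-\kappa_1(w_n)$. Under $H_0$ we have, for all $s\in\R$ and $g\in\HH$,
\[
\E e^{isZ_n^\circ+iT_n(g)}-\E e^{isQ_n^\circ+iN(g)}\to0 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:res}(c) we may take $g$ to be a polynomial. Fix $\eps\in(0,1)$, let $m=\lfloor(1-\eps)n\rfloor$, and put $U_m(x)=n^{-1}\sum_{j\ne l\le m}H(x_j,x_l)$.

\emph{Step 1: independent observations.} We claim that, for each centred polynomial $p$,
\begin{equation}\label{eq:iid}
\E\exp\Big(isU_m(X)+\frac i{\sqrt n}\sum_{j\le m}p(X_j)\Big)=\E\exp\big(is(1-\eps)Q_n^\circ+i\sqrt{1-\eps}\,N(p)\big)+o(1).
\end{equation}
Replace the pairs $(\eta_\cdot(X_j),p(X_j))\in L^2(w_n)\times\R$, one at a time, by independent copies of $(N(\eta_\cdot),N(p))$, which have the same mean and covariance. Let $(V_j,p_j)_{j\le m}$ be any of the intermediate sequences, and let $(\cdot,\cdot)$ be the inner product of $L^2(w_n)$. The exponent depends on the $j$-th pair only through the linear term
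\[
\frac{2is}nD_j+\frac{ip_j}{\sqrt n},\qquad D_j=\sum_{l\le m,\ l\ne j}(V_j,V_l).
\]
By Taylor's formula the total error is $O(n^{-2}\max\E|D_j|^3+n^{-1/2})$, where the maximum is over $j$ and all intermediate sequences.

Given $V_j$, the summands of $D_j$ are independent and centred with variance $(\KK V_j,V_j)$. This variance has mean $1$. Its second moment is bounded, by Lemma \ref{lem:kernel}(a) if $V_j$ is not yet replaced, and by $3$ if $V_j$ is Gaussian. It follows that $\E(V_j,V_l)^4\le C$ if one of $V_j,V_l$ is Gaussian, while $\E(V_j,V_l)^4\le C\nu(w_n)$ otherwise. Hence $\E D_j^2\le n$ and $\E D_j^4\le C(n\nu(w_n)+n^2)$. The Cauchy--Schwarz inequality gives
\[
n^{-2}\,\E|D_j|^3\le C\sqrt{\nu(w_n)+n}\,/n\to0 .
\]
When all pairs are Gaussian, put $\widetilde V=m^{-1/2}\sum_{j\le m}V_j$ and write
\[
\frac1n\sum_{j\ne l\le m}(V_j,V_l)=\frac mn\big((\widetilde V,\widetilde V)-\kappa_1\big)-\frac1n\sum_{j\le m}\big((V_j,V_j)-\kappa_1\big).
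\]
The last term is centred with variance $2m/n^2$, and \eqref{eq:iid} follows.

\emph{Step 2: the first $m$ residuals.} Let $\zeta_1,\zeta_2$ be standard normal and independent of each other and of everything else. Then $\exp(-(B_1^2+B_2^2)/(2\eps))$ is the conditional mean of $\exp(i(\zeta_1B_1+\zeta_2B_2)/\sqrt\eps)$ given the sample. We use Lemma \ref{lem:res}(b), then \eqref{eq:iid} with $p=g+(\zeta_1e_1+\zeta_2e_2)/\sqrt\eps$ for fixed $\zeta_1,\zeta_2$, and then bounded convergence. Since $N(e_1)$ and $N(e_2)$ are independent of $(Q_n^\circ,N(g))$, this gives
\begin{align*}
&\E\exp\Big(isU_m(Y)+\frac i{\sqrt n}\sum_{j\le m}g(Y_j)\Big)\\
&\qquad=\E\exp\big(is(1-\eps)Q_n^\circ+i\sqrt{1-\eps}\,N(g)\big)\cdot\frac1\eps\,\E\exp\Big(-\frac{1-\eps}{2\eps}(\zeta_1^2+\zeta_2^2)\Big)+o(1).
\end{align*}
The last expectation equals $\eps$.

\emph{Step 3: all residuals.} By \eqref{eq:V}, Lemma \ref{lem:kernel}(b) and $\sum_jY_j^2=n$,
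\[
Z_n^\circ-U_n(Y)=\frac1n\sum_{j=1}^n\big(r(Y_j)-\E r(X)\big).
\]
By Lemma \ref{lem:res}(c) this tends to zero in probability, and the second moments of $U_n(Y)-U_m(Y)$ and $n^{-1/2}\sum_{j>m}g(Y_j)$ are $O(\eps+1/n)$. As $\E(Q_n^\circ)^2=2$, the difference in the theorem is $O(\sqrt\eps)+o(1)$. Let $\eps\to0$.
\end{proof}

\section{Contiguous alternatives}\label{sec:cont}
In this section $f_n$ is any sequence satisfying \eqref{eq:dqm}, with $h$ not necessarily even, and $\PP_n$ denotes probability under $f_n$. The case $f_n=f$, $h=0$ is included.

\begin{lemma}\label{lem:lecam}
Under $H_0$ we have $T_n(h)\cd N(0,\delta^2)$. If $R_n$ are real functions of the scaled residuals and $(R_n,T_n(h))\cd(R,T)$ under $H_0$, then the law of $R_n$ under $\PP_n$ converges weakly to $B\mapsto\E[\mathbf 1_B(R)e^{T-\delta^2/2}]$.
\end{lemma}

\begin{proof}
A polynomial $g\in\HH$ satisfies $\E g'(X)=\E Xg'(X)=0$. Since $Y_j-X_j=(S_n^{-1}-1)X_j-\overline X_n/S_n$, a Taylor expansion yields $T_n(g)=n^{-1/2}\sum_jg(X_j)+o_\PP(1)$. By Lemma \ref{lem:res}(c) this extends to all $g\in\HH$, which proves the first claim. By \cite[Lemma 3.10.11]{VW}, the log-likelihood ratio is, under $H_0$,
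\[
T_n(h)-\frac{\delta^2}2+\Big\{\frac1{\sqrt n}\sum_{j=1}^n(c-h)(X_j)-\frac{\|c-h\|^2}2\Big\}+o_\PP(1).
\]
As $c-h$ is a polynomial of degree at most two, the term in braces is a function of $(\overline X_n,S_n)$ and thus independent of the residuals. The exponential of its normal limit has mean one. Le Cam's third lemma \cite[Theorem 3.10.7]{VW} completes the proof.
\end{proof}

Take for $R_n$ the indicator of a critical region, and pass to subsequences. The Neyman--Pearson lemma then shows that the power of level $\alpha$ tests based on the residuals has upper limit at most $\pi^*(\alpha,\delta)$. This is the upper bound in Theorem \ref{thm:main}(b).

Let $q_\alpha(w)$ be the $(1-\alpha)$-quantile of $Q_w(0)$. We will repeatedly use the Cameron--Martin formula
\begin{equation}\label{eq:CM}
\PP(Q_w(h)\in B)=\E\big[\mathbf 1_B(Q_w(0))\,e^{N(h)-\|h\|^2/2}\big].
\end{equation}

\begin{theorem}\label{thm:cont}
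If $w_n\in\WW$ and $\nu(w_n)=o(n^2)$, then
\begin{equation}\label{eq:kolm}
\sup_{x\in\R}\big|\PP_n(Z_n(w_n)\le x)-\PP(Q_{w_n}(h)\le x)\big|\to0,
\end{equation}
and $\Pi_n(w_n)-\PP\big(Q_{w_n}(h)>q_\alpha(w_n)\big)\to0$.
\end{theorem}

\begin{proof}
Normalize $w_n$. By tightness it suffices to consider subsequences along which $(Q_n^\circ,N(h))$ has a limit $(R,T)$ in distribution. By Theorem \ref{thm:null}, $(Z_n^\circ,T_n(h))$ has the same limit under $H_0$. Lemma \ref{lem:lecam} and \eqref{eq:CM} show that $Z_n^\circ$ under $\PP_n$ and $Q_{w_n}(h)-\kappa_1(w_n)$ have a common limit law, which is absolutely continuous with respect to that of $R$.

The inequality of Carbery and Wright \cite{CW} states that a nonzero polynomial $P$ of degree at most two in Gaussian variables satisfies $\PP(|P|\le\eps(\E P^2)^{1/2})\le C\sqrt\eps$, with $C$ independent of the dimension. Hence $\PP(|Q_n^\circ-x|<\eps)\le C\sqrt\eps$ for all $x$ and $n$, and $R$ has no atoms. P\'olya's theorem yields \eqref{eq:kolm}.

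Let $x_n$ be the exact critical value. By \eqref{eq:kolm} under $H_0$, the probability that $Q_{w_n}(0)$ lies between $x_n$ and $q_\alpha(w_n)$ tends to zero. By \eqref{eq:CM} and the Cauchy--Schwarz inequality the same holds for $Q_{w_n}(h)$, which gives the second claim.
\end{proof}

If $\nu_n\to\infty$, each fixed $w$ eventually satisfies $\nu(w)\le\nu_n$. Theorem \ref{thm:cont} therefore proves the equality in Theorem \ref{thm:main}(a), the common value being
\[
\beta(\alpha,h)=\sup_{w\in\WW}\PP\big(Q_w(h)>q_\alpha(w)\big).
\]

\section{Power bounds for symmetric alternatives}\label{sec:bound}
Put $\eta_t^o=(\eta_t+\eta_{-t})/2$ and $\eta_t^e=(\eta_t-\eta_{-t})/2$. By \eqref{eq:herm} these are the odd and the even part of $x\mapsto\eta_t(x)$, and
\begin{equation}\label{eq:norms}
\|\eta_t^o\|^2=\tfrac12e^{-t^2}\big(F(t^2)+F(-t^2)\big),\qquad \|\eta_t^e\|^2=\tfrac12e^{-t^2}\big(F(t^2)-F(-t^2)\big).
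\end{equation}

\begin{lemma}\label{lem:odd}
For each $w\in\WW$ the eigenfunction $u_1$ can be chosen odd.
\end{lemma}

\begin{proof}
We have $F(0)=0$, and $F'(u)=(2+u)e^u-2$ has the sign of $u$. Thus $K\ge0$ on $\R^2$, and the Perron--Frobenius argument applies: if $g$ maximizes the Rayleigh quotient of $\KK$, then so does $|g|$. As $K(-s,-t)=K(s,t)$, the even function $g_0(t)=|g(t)|+|g(-t)|$ satisfies $\KK g_0=\lambda_1g_0$. Hence $\Gamma^*g_0=\int\eta_t^og_0(t)w(t)\dd t$ is an odd eigenfunction of $A$ for $\lambda_1$.
\end{proof}

Let $g\in\HH$ have norm $\delta>0$. The Poisson mixture representation of the noncentral chi-square law gives
\begin{equation}\label{eq:poisson}
Q_w(g)\stackrel{\mathcal D}{=}Q_w(0)+\sum_{i=1}^M\lambda_{J_i}E_i,\qquad \PP(J_i=j)=\frac{\langle g,u_j\rangle^2}{\delta^2},
\end{equation}
where $M$ is Poisson with mean $\delta^2/2$, each $E_i$ is $\chi_2^2$, and all variables on the right are independent. We use it to compare different shifts; related comparisons for ellipses appear in \cite{MN}.

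\begin{theorem}\label{thm:bound}
For $\alpha\in(0,1)$ and $\delta>0$,
\[
\sup\{\beta(\alpha,h):h\in\HH\text{ even},\ \|h\|=\delta\}=\pi_2(\alpha,\delta).
\]
\end{theorem}

\begin{proof}
Fix $w$ and an even $h$ of norm $\delta$, and take $u_1$ odd, so that $u_1\perp h$. Let $g_\vartheta=h\cos\vartheta+\delta u_1\sin\vartheta$. In \eqref{eq:poisson}, the indices $J_i$ for $g_\vartheta$ arise from those for $h$ if each is replaced by $1$ with probability $\sin^2\vartheta$. Since $\lambda_1$ is the largest eigenvalue, $Q_w(g_\vartheta)$ is stochastically at least as large as $Q_w(h)$.

Put $N_1=N(u_1)$, $N_2=N(h)/\delta$ and $R=N_1^2+N_2^2$. Averaging \eqref{eq:CM} for $g_\vartheta$ over $\vartheta$, we obtain
\begin{equation}\label{eq:avg}
\PP\big(Q_w(h)>q_\alpha(w)\big)\le\E[\phi\,\Lambda(R)],\qquad \Lambda(x)=\frac{e^{-\delta^2/2}}{2\pi}\int_0^{2\pi}e^{\delta\sqrt x\cos\vartheta}\dd\vartheta,
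\end{equation}
where $\phi=\mathbf 1\{Q_w(0)>q_\alpha(w)\}$. The function $\Lambda$ is strictly increasing, and it is the likelihood ratio of $\chi_2^2(\delta^2)$ to $\chi_2^2$. Let $x_\alpha=2\log(1/\alpha)$ and $\phi^*=\mathbf 1\{R>x_\alpha\}$. Since $\E\phi=\E\phi^*=\alpha$,
\begin{equation}\label{eq:NP}
\pi_2(\alpha,\delta)-\E[\phi\,\Lambda(R)]=\E\big[|\phi^*-\phi|\,|\Lambda(R)-\Lambda(x_\alpha)|\big]\ge0 .
\end{equation}
This proves the upper bound.

For sharpness let $t>0$, and let $w_{t,\eps}$ be the uniform density on $\{s:||s|-t|\le\eps\}$. As $\eps\to0$, we have for each even $h$, including $h=0$,
\[
Q_{w_{t,\eps}}(h)\cd N(\eta_t^o)^2+\big(N(\eta_t^e)+\langle h,\eta_t^e\rangle\big)^2 .
\]
Choose $h=\delta\eta_t^e/\|\eta_t^e\|$. By \eqref{eq:norms}, $\|\eta_t^e\|/\|\eta_t^o\|\to1$ as $t\to\infty$, so the power of the limiting test tends to $\pi_2(\alpha,\delta)$.
\end{proof}

For Student alternatives more can be said. Let $F_+(u)=(F(u)+F(-u))/2=\cosh u+u\sinh u-1$ and
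\[
\gamma=\max_{u>0}\frac{2u^3}{3F_+(u)} .
\]
Since $F_+(u)\ge\frac32u^2+\frac5{24}u^4\ge\frac{\sqrt5}2u^3$, we have $\gamma<0.6$. Numerically $\gamma\approx0.533$, attained at $u\approx2.06$.

\begin{theorem}\label{thm:student}
Let $h=\pm\delta e_4$ with $\delta>0$.
\begin{enumerate}
\item[(a)] We have $\beta(\alpha,h)<\pi_2(\alpha,\delta)$ for each $\alpha\in(0,1)$.
\item[(b)] Let $\alpha\to0$ and $\delta^2=2\rho\log(1/\alpha)$ with fixed $\rho>0$. Then $\beta(\alpha,h)\to0$ if $\rho<1/\gamma$, and $\beta(\alpha,h)\to1$ if $\rho>1/\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the maximum defining $\gamma$ be attained at $u=t_0^2$. For all $t\in\R$,
\[
\frac{\langle\eta_t,\eta_{t_0}^o\rangle^2}{\|\eta_{t_0}^o\|^2}=e^{-t^2}\frac{F_+(tt_0)^2}{F_+(t_0^2)}\ge\frac2{3\gamma}\,t^6e^{-t^2}=\frac{\langle\eta_t,e_4\rangle^2}\gamma .
\]
Integration against $w$ shows that $\mu(w):=\langle Ae_4,e_4\rangle/\lambda_1\le\gamma$. For $w=w_{t_0,\eps}$ and $\eps\to0$, the operator $A$ tends in norm to $\eta_{t_0}^o\otimes\eta_{t_0}^o+\eta_{t_0}^e\otimes\eta_{t_0}^e$. Its largest eigenvalue is $\|\eta_{t_0}^o\|^2$, and therefore $\sup_w\mu(w)=\gamma$. From now on we scale $w$ so that $\lambda_1=1$.

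(a) We bound \eqref{eq:NP} from below, uniformly in $w$. We have $Q_w(0)=N_1^2+\mu(w)N_2^2+aN_2+b$ with a random pair $(a,b)$ independent of $(N_1,N_2)$. Thus $\phi=\mathbf 1\{R>x_\alpha+D\}$, where, given $(a,b)$, the variable $D$ is a quadratic polynomial in $N_2$ with leading coefficient $1-\mu(w)>0.4$. The set on which such a polynomial has modulus at most $r$ has length at most $C\sqrt r$. Hence there is an $r\in(0,x_\alpha/2)$, depending only on $\alpha$, with
\[
\PP\big(N_2^2\le x_\alpha/2,\ |D|>r\big)\ge r .
\]
On this event $\phi\ne\phi^*$ whenever $\mathrm{sign}(D)(R-x_\alpha)\in(r/2,r)$. Given $(N_2,a,b)$, the latter condition places $N_1^2$ in a subinterval of $(0,2x_\alpha)$ of length $r/2$, so its conditional probability is bounded below in terms of $\alpha$. As $\Lambda$ is strictly increasing, \eqref{eq:NP} is at least a positive number depending only on $\alpha$ and $\delta$.

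(b) The compound Poisson sum $S$ in \eqref{eq:poisson}, with $g=h$, has mean $\mu(w)\delta^2$ and variance $4\langle A^2h,h\rangle\le4\delta^2$. The function $\Psi(x)=\PP(\chi_1^2>x)$ is log-convex on $[0,\infty)$, because the $\chi_1^2$-density is log-convex, and it equals $1$ for $x\le0$. Hence $\Psi(x-y)\Psi(y)\le\Psi(x)$ for $x\in\R$ and $y\ge0$. Conditioning on $Q_w(0)-N_1^2$, we get $\PP(Q_w(0)>q_\alpha(w)-y)\le\alpha/\Psi(y)$. Together with Chebyshev's inequality for $S$ this yields
\[
\beta(\alpha,h)\le\frac\alpha{\Psi(y)}+\frac{4\delta^2}{(y-\gamma\delta^2)^2},\qquad y>\gamma\delta^2 .
\]
If $\gamma\rho<1$, take $y=2\rho'\log(1/\alpha)$ with $\gamma\rho<\rho'<1$. Then $\Psi(y)=\alpha^{\rho'+o(1)}$, and both terms tend to zero.

If $\gamma\rho>1$, fix $w$ with $\mu(w)\rho>1$. Since $\E e^{sQ_w(0)}<\infty$ for $s<1/2$, we have $q_\alpha(w)\le(2+o(1))\log(1/\alpha)$. On the other hand $S/\log(1/\alpha)\to2\mu(w)\rho>2$ in probability, and the claim follows.
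\end{proof}

This completes the proof of Theorem \ref{thm:main}(a). In the setting of Theorem \ref{thm:student}(b), both $\pi_2$ and $\pi^*$ pass from $0$ to $1$ at $\rho=1$. Since $\delta^2$ is proportional to the sample size, $\gamma$ is the best limiting Pitman efficiency, as $\alpha\to0$, that weights with $\nu=o(n^2)$ can reach against Student alternatives. In this sense they need about $1.88$ times as many observations as the Jarque--Bera test.

\section{Optimal weights and their behaviour under fixed alternatives}\label{sec:constr}
If $k(d)=\int\cos(td)w(t)\dd t$, expanding the square in the definition of $Z_n$ gives
\begin{equation}\label{eq:stein}
Z_n(w)=k(0)-k''(0)+\frac1n\sum_{j\ne l}\big\{Y_jY_l\,k(d_{jl})+d_{jl}\,k'(d_{jl})-k''(d_{jl})\big\},\qquad d_{jl}=Y_j-Y_l .
\end{equation}
The diagonal contributes a constant since $\sum_jY_j^2=n$. The construction rests on two observations. First, $k''$ can be prescribed outside a tiny set while $k$ and $k'$ stay small, as in theorems of Lusin type, see \cite{A}. If that set has length $o(n^{-2})$, it is unlikely to contain any $d_{jl}$. Second, such a $k$ need not come from a nonnegative weight, but an equally narrow peak at the origin repairs this and, with high probability, changes $Z_n$ only by a constant.

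Fix an even $C^\infty$ probability density $\psi$ supported in $[-1,1]$ whose transform $\widehat\psi(t)=\int\cos(tx)\psi(x)\dd x$ is nonnegative, for example a convolution square. Put $\psi_b=b^{-1}\psi(\cdot/b)$, and note that $\widehat\psi\ge\cos1>1/2$ on $[-1,1]$.

\begin{theorem}\label{thm:constr}
Let $h\in\HH$ be even and nonzero, and let $\nu_n/n^2\to\infty$. There are strictly positive even Schwartz functions $w_n$, with $\nu(w_n)\le\nu_n$ for large $n$, and constants $a_n$ such that under $H_0$
\begin{equation}\label{eq:linear}
\frac{Z_n(w_n)-a_n}{2\sqrt n}=T_n(h)+o_\PP(1).
\end{equation}
For each $\alpha\in(0,1)$ we have $\Pi_n(w_n)\to\pi^*(\alpha,\delta)$ under any alternatives \eqref{eq:dqm} with this $h$. Moreover, the tests are consistent against every fixed nonnormal law with finite variance and square integrable density.
\end{theorem}

\begin{proof}
\emph{Step 1: the kernel.} Fix $\eps\in(0,1/2)$. Since $\E\He_r(x-X)=x^r$, there is an even polynomial $p$ with $\|\E p(\cdot-X)-h\|\le\eps$. Let $L$ and $1/\tau$ be positive integers, and put $B=\max_{|d|\le L}|p(d)|$. On each cell $(i\tau,(i+1)\tau)\subset[-L,L]$, $i\in\mathbb Z$, define
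\[
g(d)=p\big((i+\tfrac12)\tau\big)-B,\qquad k_0(d)=\tfrac12g(d)(d-i\tau)\big((i+1)\tau-d\big),
\]
and let both functions vanish elsewhere. They are even, $k_0$ is continuous, and $-2B\le g\le0$. Since $B$ grows polynomially in $L$, we can choose first $L$ large and then $\tau$ small so that
\begin{equation}\label{eq:small}
\E\big(g(X-X')+B-p(X-X')\big)^2\le\eps^2,\qquad \max\Big\{\|k_0\|_\infty,\ \|k_0'\|_\infty,\ \int|k_0|\Big\}\le\eps .
\end{equation}
On each cell $-k_0''=g$. At a node $i\tau$ the derivative $k_0'$ jumps by $\tau(g(i\tau-)+g(i\tau+))/2\le0$. So, in the sense of distributions, $-k_0''$ is the sum of $g$ and finitely many \emph{nonnegative} point masses at the nodes in $[-L,L]$.

\emph{Step 2: the weight.} For $0<b\le1/n$ put
\[
w_n(t)=\frac1{2\pi}\big(1+\widehat k_0(t)\big)\widehat\psi(bt)+n^{1/4}e^{-t^2}.
\]
Since $|\widehat k_0|\le1/2$ and $\widehat k_0$ has bounded derivatives, this is a strictly positive even Schwartz function. From $K(t,t)\le1+t^2$ we get $\kappa_1\le Cb^{-3}$. Moreover, $w_n\ge1/(8\pi)$ on $[0,1/b]$. As $F(u)\ge ue^u$ for $u\ge4$, we have $K(s,t)\ge e^{-1/2}st$ if $s,t\ge2$ and $|s-t|\le1$. Hence $\kappa_2\ge b^{-5}/C$ for $n\ge4$, and
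\begin{equation}\label{eq:nub}
\nu(w_n)\le C_0/b
\end{equation}
with $C_0$ depending only on $\psi$. We take $b=C_0/\nu_n$ for large $n$. Then $\nu(w_n)\le\nu_n$ and $n^2b\to0$.

\emph{Step 3: linearization.} The first summand of $w_n$ corresponds in \eqref{eq:stein} to $k=\psi_b+k_0*\psi_b$. With $d=x-y$ put
\[
V(x,y)=xy\,(k_0*\psi_b)(d)+d\,(k_0'*\psi_b)(d)+(g*\psi_b)(d).
\]
Let $\overline V=\E V(X,X')$ and $a_n=k(0)-k''(0)+(n-1)\overline V$, and write $Z_{n,1}$ for the statistic with weight $e^{-t^2}$. If $|d_{jl}|>b$ for all $j\ne l$, then \eqref{eq:stein} and Step 1 give
\begin{equation}\label{eq:lower}
Z_n(w_n)-a_n\ge\frac1n\sum_{j\ne l}\big(V(Y_j,Y_l)-\overline V\big)+n^{1/4}Z_{n,1}.
\end{equation}
Equality holds if no $d_{jl}$ is within distance $b$ of a node in $[-L,L]$. By Lemma \ref{lem:res}(a) with $m=2$, the density of $d_{12}$ under $H_0$ is bounded by $C$. So equality fails with probability at most $Cn^2b(2L/\tau+1)\to0$.

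Consider the Hoeffding decomposition $V(x,y)-\overline V=V_1(x)+V_1(y)+V_2(x,y)$. Since $g*\psi_b\to g$ boundedly and almost everywhere, \eqref{eq:small} shows that $V(X,X')+B-p(X-X')$ has $L^2$-norm at most $4\eps$ for large $n$. Conditioning on $X$ and centring yields $\|V_1-h\|\le5\eps$. Under $H_0$ we have $n^{-1}\sum_{j\ne l}V_2(Y_j,Y_l)=O_\PP(1)$ by Lemma \ref{lem:res}(c), and $Z_{n,1}=O_\PP(1)$ by Theorem \ref{thm:cont}. Therefore
\[
\frac{Z_n(w_n)-a_n}{2\sqrt n}=T_n(V_1)+o_\PP(1),
\]
and Lemma \ref{lem:res}(c) gives, with $C$ independent of $\eps$,
\[
\limsup_{n\to\infty}\PP\Big(\Big|\frac{Z_n(w_n)-a_n}{2\sqrt n}-T_n(h)\Big|>\sqrt\eps\Big)\le C\eps .
\]
By a diagonal argument we can let $\eps=\eps_n\to0$ so slowly that \eqref{eq:linear} holds and $B=B(\eps_n)\le n^{1/8}$ for large $n$. This does not affect \eqref{eq:nub}.

The exact critical value is then $a_n+2\sqrt n\,(\delta\Phi^{-1}(1-\alpha)+o(1))$. By Lemma \ref{lem:lecam}, the left side of \eqref{eq:linear} is asymptotically $N(\delta^2,\delta^2)$ under $\PP_n$. Hence $\Pi_n(w_n)\to\pi^*(\alpha,\delta)$.

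\emph{Step 4: consistency.} Now let the $X_j$ be nonnormal with a square integrable density and, without loss of generality, mean $0$ and variance $1$. Then $X_1-X_2$ has a bounded density, so
\[
\PP\Big(\min_{j\ne l}|d_{jl}|\le b\Big)\le\PP(S_n>2)+n^2\,\PP(|X_1-X_2|\le2b)\to0 .
\]
Thus \eqref{eq:lower} holds with probability tending to one. From $|V(x,y)|\le|xy|+|x-y|+2B$ and $\sum_j|Y_j|\le n$, its right side is at least $n^{1/4}Z_{n,1}-(6+4n^{1/8})n$.

Almost surely, the empirical law of the residuals converges weakly to the law of $X_1$, and its second moment is $1$. Hence $\varphi_n\to\varphi$ and $\varphi_n'\to\varphi'$ pointwise, where $\varphi$ is the characteristic function of $X_1$. By Fatou's lemma,
\[
\liminf_{n\to\infty}\frac{Z_{n,1}}n\ge\int|\varphi'(t)+t\varphi(t)|^2e^{-t^2}\dd t>0,
\]
because $\varphi$ is not $e^{-t^2/2}$. So $(Z_n(w_n)-a_n)/\sqrt n\to\infty$ in probability, and the test is consistent.
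\end{proof}

This proves Theorem \ref{thm:main}(b). For $h=\He_4$ we have $T_n(h)=\sqrt n\,(n^{-1}\sum_jY_j^4-3)$, so the test is asymptotically equivalent to the one-sided kurtosis test. The narrow peak alone shows that the condition of Theorem \ref{thm:cont} cannot be relaxed.

\begin{theorem}\label{thm:fail}
For each $\eps>0$ there are $w_n\in\WW$, with $\nu(w_n)\le\eps n^2$ for large $n$, such that \eqref{eq:kolm} fails under $H_0$.
\end{theorem}

\begin{proof}
The proof of \eqref{eq:nub} also applies to $w_n(t)=\widehat\psi(bt)/(2\pi)$. Take $b=C_0/(\eps n^2)$. By \eqref{eq:stein}, $Z_n(w_n)$ is constant on the event that $S_n\le2$ and $|X_j-X_l|>2b$ for all $j\ne l$. An interval of length $4b$ has normal probability at most $2b$. Revealing the observations one by one, we see that this event has probability at least
\[
\prod_{j<n}(1-2jb)-\PP(S_n>2)\to e^{-C_0/\eps}.
\]
So $Z_n(w_n)$ has an atom of mass bounded away from zero, whereas $Q_{w_n}(0)$ has no atoms.
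\end{proof}

\section{Conclusions}\label{sec:conc}
For symmetric contiguous alternatives and nonrandom weights, the gain from tuning the zero bias test depends on whether $\nu$ stays below $n^2$. Below this order, weights that vary with $n$ achieve no more than fixed ones, and none matches the Jarque--Bera test against Student alternatives. Above it, the family contains asymptotically optimal tests. The weights tabulated in \cite{E} all have $\nu<7$, so the bound is the result relevant to practice. The weights of Section \ref{sec:constr} are tailored to $h$ and cannot be calibrated by the limit law of \cite{E}. They mark the exact limit of the bound, and we do not propose them for data analysis.

Several questions remain. We have not determined the best power when $\nu_n/n^2$ has a finite positive limit, nor the best power when $h$ is not even. We do not know whether the envelope can be attained by weights that are consistent against singular laws as well. Weights chosen from the data are not covered, and it would be interesting to know whether the BHEP test and the multivariate tests have a similar threshold.

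\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:kernel}}
\begin{proof}
Let $v(t)=t^2/(1+|t|)$ and $G(z)=1+|z|^4$. We begin with three estimates that do not involve $w$. The function $\eta_t$ in \eqref{eq:eta} is entire, and
\begin{equation}\label{eq:A1}
|\eta_t(z)|\le Cv(t)G(z)e^{|t|\,|\mathrm{Im}\,z|},\qquad t\in\R,\ z\in\mathbb C .
\end{equation}
For $|t|\ge1$ this is immediate. For $|t|\le1$ it follows from Taylor's formula in $t$, since $\eta_t(z)$ and $\partial_t\eta_t(z)$ vanish at $t=0$.

Next, for each real polynomial $p$,
\begin{equation}\label{eq:A2}
|\E p(X)\eta_s(X)\eta_t(X)|\le C_p\,v(s)v(t)e^{-||s|-|t||}.
\end{equation}
By symmetry and \eqref{eq:A1} we may assume $|t|\ge\max(1,|s|)$. Then $|\eta_t(x)-\xi_t(x)|\le C|t|e^{-|t|}G(x)$ for real $x$, so it remains to bound
\[
\int_\R p(x)\eta_s(x)(t+ix)e^{itx}f(x)\dd x .
\]
Move the path of integration to $\mathrm{Im}\,z=\mathrm{sign}(t)$. There $|e^{itz}|=e^{-|t|}$ and $|f(z)|=e^{1/2}f(\mathrm{Re}\,z)$. Now \eqref{eq:A1} gives the bound $C_pv(s)|t|e^{|s|-|t|}$, which proves \eqref{eq:A2}.

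Finally,
\begin{equation}\label{eq:A3}
K(s,t)\ge v(s)v(t)/C,\qquad s,t\ge0,\ |s-t|\le1 .
\end{equation}
If $s,t\le3$, this follows from $F(u)\ge3u^2/2$ for $u\ge0$. Otherwise $s,t\ge2$, and it follows from $F(u)\ge ue^u$ for $u\ge4$.

Put $\rho_m=\int_m^{m+1}v^2w\dd t$ for $m=0,1,\ldots$. As $w$ is normalized, \eqref{eq:A3} gives $\sum_m\rho_m^2\le C$. Consequently,
\begin{equation}\label{eq:A4}
\iint v^2(s)v^2(t)e^{-||s|-|t||}w(s)w(t)\dd s\dd t\le C\sum_{m,m'}e^{-|m-m'|}\rho_m\rho_{m'}\le C .
\end{equation}
By \eqref{eq:A1} and \eqref{eq:A3}, $\sum_m\rho_m$ lies between two constant multiples of $\kappa_1=\sqrt{\nu(w)}$.

(a) By \eqref{eq:A1}, \eqref{eq:A2} with $p=1$, and \eqref{eq:A4},
\[
\E H^2(x,X')=\iint\eta_s(x)\eta_t(x)K(s,t)w(s)w(t)\dd s\dd t\le CG^2(x),
\]
which gives the first bound. Furthermore $|H(x,y)|\le C\kappa_1G(x)G(y)$. By \eqref{eq:A2} with $p=G^2$ and \eqref{eq:A4},
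\begin{align*}
\E H^4(X,X')&\le C\kappa_1^2\,\E\big[G^2(X)G^2(X')H^2(X,X')\big]\\
&=C\kappa_1^2\iint\big(\E G^2(X)\eta_s(X)\eta_t(X)\big)^2w(s)w(t)\dd s\dd t\le C\nu(w).
\end{align*}

(b) We have $(\xi_t^2(x)+\xi_{-t}^2(x))/2=t^2+x^2$. Therefore $H(x,x)=\int_{|t|>1}(t^2+x^2)w(t)\dd t+r(x)$, where
\[
r(x)=\int_{|t|\le1}\eta_t^2(x)w(t)\dd t+\int_{|t|>1}\big(\eta_t^2(x)-\xi_t^2(x)\big)w(t)\dd t .
\]
By \eqref{eq:eta} and \eqref{eq:A1}, $|r(x)|\le CG^2(x)\sum_me^{-m}\rho_m\le CG^2(x)$.

For the last assertion, suppose that $[-T,T]$ carries half of the mass of $v^2w$. The Cauchy--Schwarz inequality gives $\sum_m\rho_m\le2\sum_{m\le T}\rho_m\le C\sqrt{1+T}$, so $\nu(w)\le C(1+T)$. The function $v$ increases on $[0,\infty)$, and $v(yt)\le y^2v(t)$ for $y\ge1$. Hence $T=Ca^{-1/2}$ is admissible for multiples of $e^{-at^2}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:res}}
\begin{proof}
Let $g_r$ be the $\chi_r^2$-density. For $r\ge4$ the pair $(\sum_{j\le r}X_j,\sum_{j\le r}X_j^2)$ has the bounded continuous density
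\[
p_r(a,b)=(2\pi r)^{-1/2}e^{-a^2/(2r)}g_{r-1}(b-a^2/r).
\]
The residuals are independent of $(\overline X_n,S_n)$, and $X_j=\overline X_n+S_nY_j$. So their law is the weakly continuous version of the conditional law of the sample given $(\sum_jX_j,\sum_jX_j^2)$, evaluated at $(0,n)$. Bayes' formula yields
\[
L_{n,m}(x_1,\ldots,x_m)=\frac{p_{n-m}\big(-\sum_{j\le m}x_j,\ n-\sum_{j\le m}x_j^2\big)}{p_n(0,n)} .
\]
By the local limit theorem,
\begin{equation}\label{eq:llt}
\sup_{x\in\R}\big|\sqrt{2r}\,g_r(r+\sqrt{2r}\,x)-f(x)\big|\to0,\qquad r\to\infty .
\end{equation}
In particular $p_r\le C/r$ and $p_n(0,n)\ge1/(Cn)$, which proves (a).

For (b) put $r=n-m$. The numerator of $L_{n,m}(X_1,\ldots,X_m)$ is $p_r(-\sqrt nB_1,\,r-\sqrt{2n}B_2)$, where $(B_1,B_2)$ is tight and $r/n\to\eps$. By \eqref{eq:llt} the difference in (b) tends to zero in probability. It is bounded by (a), so it tends to zero in mean.

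For (c) divide $\{1,\ldots,n\}$ into four blocks of size at most $\lceil n/4\rceil$. Either sum splits into at most ten subsums, each involving at most $n/2+2$ residuals. By exchangeability and (a), the second moment of a subsum is at most $C$ times its value with $X_j$ in place of $Y_j$. In that case the summands are centred and uncorrelated, and the two bounds follow.
\end{proof}

\end{document}
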